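# Optimal Control of Two-Mode Switched Systems: The Exact Asymptotic Price of Dwell Times at Sliding Modes of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to leading order, how much the optimal cost of a switched system rises when every mode must be held for a time at least $\delta$. The systems are smooth and have two modes and a free terminal state. The mode acts on the $r$th derivative of a scalar output, while the cost and the remaining states depend on that output but not on its derivatives. The sliding modes of all relaxed optimal controls are assumed nondegenerate: Kelley's condition holds strictly, the duty ratio stays in $(0,1)$, and no sliding interval reduces to a point before the final time. Then the rise is $\Gamma\delta^{2r}+o(\delta^{2r})$, where $\Gamma$ is an explicit integral involving a Bernoulli polynomial, and a pulse-width modulation procedure attains it. Exact asymptotics also follow for a bound on the number of switchings and for a cost per switching. A main step shows that, for every $r$, switching times accumulate at a sliding interval at least geometrically fast. For the double-tank problem of Wardi, Egerstedt and Hale the assumptions are verified, and the rise is asymptotically $\sqrt3\,\delta^4/720$ per unit of sliding time.

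**Keywords.** Switched-mode systems, optimal control, dwell time, sliding modes, Fuller phenomenon, perfect splines.

## I. Introduction

Consider a switched-mode system of the form
$$y^{(r)}=g(x,v),\qquad \dot z=h(y,z), \tag{1}$$
where $v\in\{0,1\}$ is the mode, $y$ is a scalar output, $z$ is a vector, and the state is $x=(Y,z)$ with $Y=(y_1,\dots,y_r)=(y,\dot y,\dots,y^{(r-1)})$. The initial state and the horizon $T$ are given, and the schedule of modes is to minimize
$$J:=\int_0^T L(y,z)\,dt. \tag{2}$$
For $r=1$ this form is essentially no restriction. A system $\dot X=f_0(X)+vf_1(X)$ with $f_1$ complete is brought to it by Goh's substitution $X=\exp(yf_1)(z)$, $\dot y=v$. Larger $r$ arises when the switch reaches the cost through several integrations, as in a cascade of tanks.

Often the infimum of $J$ is attained only by a sliding mode, that is, by infinitely fast switching. Wardi, Egerstedt and Hale [15] met this situation when they applied their descent algorithm to a double tank, for which $r=2$. They named minimum dwell times and switching penalties as the practical remedies, proposed a heuristic for the former, and left its analysis open. In their experiment a dwell time of $0.25$ made no visible difference to the cost. The present paper asks how large the loss really is, and which schedules minimize it.

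Relaxed controls can be approximated by schedules [3], and rounding methods give errors of first order in the grid size [12] or in the dwell time [16], [5]. A recent numerical treatment of dwell times is [13]. Second-order approximation of controls, without dwell times, is studied in [14], and one-bit approximations of arbitrary order are familiar from sigma-delta modulation [6]. These error estimates do not identify the loss in a given control problem. The closest exact results known to us are those of Müller [10] and Alberti and Müller [1] on microstructure, which correspond to $r=1$, a quadratic cost and a switching penalty.

For $r\ge2$ there is an additional difficulty: a sliding mode may be entered through infinitely many switchings. This Fuller phenomenon is best understood for $r=2$ [8], [17]. Caponigro, Ghezzi, Piccoli and Trélat [4] bound the cost of regularizing it, assuming a rate of accumulation of the switching times, and ask whether rates slower than geometric are typical.

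Under the smoothness and nondegeneracy conditions of Section II (Assumptions 1 and 2), we prove the following for every $r\ge1$.

1) The loss due to a dwell time $\delta$ is $\Gamma\delta^{2r}+o(\delta^{2r})$, with $\Gamma$ explicit. There are similar formulas of order $N^{-2r}$ for at most $N$ switchings, and of order $\gamma^{2r/(2r+1)}$ for a cost $\gamma$ per switching.
2) A procedure that turns a relaxed optimal control into a schedule attains these values asymptotically.
3) A relaxed optimal control has finitely many sliding intervals, and its switching times approach them at least geometrically fast.

Convexity, uniqueness and second-order sufficient conditions are not assumed.

The proof has two main ideas. First, the number of sign changes among the derivatives of the switching function is monotone near a junction, and this excludes short pulses far from it. Second, for the lower bound, a proximal step moves any competing schedule into the interior of the relaxed control set without raising its cost. A gradient step then recovers the cost of its ripple, which a sharp spline inequality bounds from below.

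Section II contains the assumptions and auxiliary lemmas, Section III the procedure and the main theorem, and Section IV the examples. The lemmas are proved in Section V.

## II. Problem Formulation and Preliminary Results

**Assumption 1:** The functions $g(\cdot,0)$, $g(\cdot,1)$, $h$, $L$ are $C^\infty$ and bounded together with each of their derivatives, and $\Delta(x):=g(x,1)-g(x,0)>0$.

Boundedness can be arranged by a cutoff whenever all trajectories stay in a compact subset of the region where the data are smooth and $\Delta>0$.

A *schedule* is a function $v:[0,T]\to\{0,1\}$ with a finite number $N(v)$ of switchings. Its *dwell times* are the lengths of all its maximal intervals of constancy. Define
$$J_{\rm dw}(\delta):=\inf\{J(v):\text{all dwell times are}\ge\delta\},$$
$$J_{\rm num}(N):=\inf\{J(v):N(v)\le N\},\qquad J_{\rm pen}(\gamma):=\inf_v\,\big(J(v)+\gamma N(v)\big).$$

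A *relaxed control* is a measurable $u:[0,T]\to[0,1]$, acting through $g(x,u):=g(x,0)+u\Delta(x)$. We use the following standard facts. The relaxed controls form a weak\* compact set. Weak\* convergence $u_j\rightharpoonup u$ implies uniform convergence of states and costates. The relaxed minimum $J^*$ is attained and equals the infimum over schedules. The letters $c,C$ denote positive constants that may change from line to line.

### A. Sliding Modes

Let $u^*$ be a relaxed minimizer with trajectory $x^*$. Put $G_0:=L_y+q^Th_y$ and $R:=L_{yy}+q^Th_{yy}$. The costate $(p_1,\dots,p_r,q)$ vanishes at $T$ and, with $\varphi:=p_r$, satisfies
$$\dot p_1=-G_0-\varphi g_{y_1},\qquad \dot p_i=-p_{i-1}-\varphi g_{y_i}\ \ (i\ge2),\qquad \dot q=-L_z-h_z^Tq-\varphi g_z. \tag{3}$$
The insertion gradient of [15] is $\pm\varphi\Delta$. By the maximum principle, $u^*=0$ a.e. where $\varphi>0$, and $u^*=1$ a.e. where $\varphi<0$.

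Define $G_k:=\mathcal D^kG_0$, where
$$\mathcal D:=\sum_{i<r}y_{i+1}\partial_{y_i}+h^T\partial_z-(L_z+h_z^Tq)^T\partial_q .$$
By induction, for $k<r$ the function $G_k$ depends on $Y$ only through $y_1,\dots,y_{k+1}$, and $\partial G_k/\partial y_{k+1}=R$. Along the optimal trajectory set $A(t,v):=G_r+R\,g(x^*(t),v)$ and
$$\xi_k:=(-1)^kp_{r-k},\quad \xi_{r+k}:=(-1)^rG_k\quad(0\le k<r),\qquad \xi_{2r}:=(-1)^rA(t,u^*(t)).$$
Then $\xi_0=\varphi$, and (3) gives
$$\dot\xi_k=\xi_{k+1}+c_k(t)\,\xi_0,\qquad k=0,\dots,2r-1, \tag{4}$$
with bounded measurable $c_k$. Write
$$\xi:=(\xi_0,\dots,\xi_{2r-1}),\qquad \rho:=\max_{k<2r}|\xi_k|^{1/(2r-k)},\qquad Z:=\{t\in[0,T]:\xi(t)=0\}.$$

**Assumption 2:** For every relaxed minimizer, (i) $A(t,0)<0<A(t,1)$ for all $t\in Z$, and (ii) $Z$ has no isolated point in $[0,T)$.

Since $A(t,1)-A(t,0)=R\Delta$, condition (i) says two things. One is $R>0$, the strict form of Kelley's condition [7]. The other is that the solution $u$ of $A(t,u)=0$ lies in $(0,1)$.

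The components of $Z$ of positive length are the *sliding intervals*, and $S$ denotes their union. On $S$ we have $p=0$ and $A(t,u^*)=0$. Hence $(x^*,q)$ solves a smooth differential equation there, and $u^*$ can be taken smooth with values in $(0,1)$. We regard $R$ and $\Delta$ as functions of $t$ along $x^*$.

The next two lemmas describe (4) near $\xi=0$.

**Lemma 1:** For every $C_0>0$ there are $\varepsilon,C>0$ with the following property. Let $\xi$ solve (4) on an interval $I$, with
$$|c_k|\le C_0,\qquad |\xi_{2r}|\le C_0,\qquad (-1)^{r+1}\xi_0\xi_{2r}\ge|\xi_0|/C_0,\qquad \rho\le\varepsilon .$$
Then:

(a) $\rho$ is Lipschitz on $I$ with constant $C$.

(b) $\xi$ vanishes identically between any two of its zeros.

(c) If $t<t'$ lie in $I$ and $\xi$ has no zero in $(t,t')$, then $t'-t\le C(\rho(t)+\rho(t'))$.

For $\eta\in\mathbb R^{2r}$ with nonzero entries, let $V(\eta)$ be the number of sign changes in the list $\eta_0,\dots,\eta_{2r-1},(-1)^{r+1}\eta_0$. This is the discrete Lyapunov function that Mallet-Paret and Smith [9] use for cyclic feedback systems.

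**Lemma 2:** Near $t_0$, let $\dot\eta_k=d_k\eta_k+\eta_{k+1}$ for $0\le k<2r$, with $d_k$ and $\eta_{2r}$ bounded and measurable. Suppose that $(-1)^{r+1}\eta_0\eta_{2r}>0$ a.e. where $\eta_0\ne0$, and that $\eta:=(\eta_0,\dots,\eta_{2r-1})$ is nonzero at $t_0$. Then no entry of $\eta$ vanishes in a punctured neighborhood of $t_0$, and $V(\eta(t))$ does not increase as $t$ passes $t_0$. It decreases strictly if $\eta_0(t_0)=\eta_1(t_0)=0$.

### B. Pulse Trains

For $\alpha,\beta>0$, an *$(\alpha,\beta)$-signal* is a step function with values $-\alpha$ and $\beta$. On $S$, the two modes change $y^{(r)}$ from its optimal value by $-\alpha(t)$ and $\beta(t)$, where
$$\alpha:=u^*\Delta,\qquad\beta:=(1-u^*)\Delta .$$

For $u\in(0,1)$, let $W_u$ be the 1-periodic function of mean zero with $W_u^{(r)}=\mathbf 1_{[0,u)}-u$ on $[0,1)$. Parseval's identity and the Fourier series of the Bernoulli polynomials $B_n$ give
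$$\kappa_r(u):=\int_0^1W_u^2=\sum_{n\ne0}\frac{|1-e^{2\pi inu}|^2}{(2\pi n)^{2r+2}}=\frac{2\,|B_{2r+2}(u)-B_{2r+2}(0)|}{(2r+2)!}. \tag{5}$$
With $s=u(1-u)$, one finds $\kappa_1=s^2/12$ and $\kappa_2=s^2(1+2s)/720$.

The *jet* of a function $e$ is $E=(e,\dot e,\dots,e^{(r-1)})$, and $\|E\|_*:=\max_{0\le i<r}|e^{(i)}|^{1/(r-i)}$. For a function $\omega$ on $[0,\ell]$, let $m(\omega)$ be the jet at $\ell$ of the solution of $e^{(r)}=\omega$ with zero initial jet.

**Lemma 3:** Let $\omega$ be an $(\alpha,\beta)$-signal with at least $r$ switchings in $(0,\ell)$. Let $\omega_s$ be obtained by shifting the first $r$ switching times by $s\in\mathbb R^r$. For every small $\varepsilon>0$ there is $\varepsilon_1>0$ such that
$$m(\omega_s)=m(\omega)+\zeta(s)$$
has a solution with $|s|\le\varepsilon$, whenever $\zeta$ is continuous and $|\zeta|\le\varepsilon_1$ on that ball. The constants are uniform over compact families of levels and of distinct interior switching times.

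**Lemma 4:** For $t_0\in S$ there are $c,C>0$ with the following property. Let $0<\ell\le c$ and $|x(t)-x^*(t_0)|\le c$. Let $\bar y\in C^r[t,t+\ell]$ satisfy $|\bar y^{(r)}-g(x^*(t_0),u^*(t_0))|\le c$, and let $E$ be the jet of $y-\bar y$. If $\|E(t)\|_*\le c\ell$ and $\|E_1\|_*\le c\ell$, then some schedule on $[t,t+\ell]$ gives $E(t+\ell)=E_1$. It has $r$ switchings and dwell times at least $c\ell$, and it keeps $\|E\|_*\le C\ell$.

The same holds for the equation $e^{(r)}=\omega$, with $\omega$ an $(\alpha,\beta)$-signal, for all $\ell>0$ and uniformly for $(\alpha,\beta)$ in compact subsets of $(0,\infty)^2$.

The last lemma says that evenly spaced pulses give the best tradeoff between ripple and number of switchings.

**Lemma 5:** Let $\varepsilon>0$, and let $(\alpha,\beta)$ range over a compact subset of $(0,\infty)^2$. There are $\varepsilon_1,\ell_0>0$ with the following property. Suppose that, on an interval of length $\ell$, $e^{(r)}$ is within $\varepsilon_1$ of an $(\alpha,\beta)$-signal with $N$ switchings. Then, for $0<\lambda\le\ell/\ell_0$,
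$$\int e^2+rk\lambda^{2r+1}N\ \ge\ (1-\varepsilon)(2r+1)k\lambda^{2r}\ell,\qquad k:=(\alpha+\beta)^2\kappa_r\Big(\frac{\alpha}{\alpha+\beta}\Big). \tag{6}$$

The periodic inequality behind (6) is an extremal property of nonsymmetric perfect splines, of the kind established by Babenko [2]. We claim no novelty for that inequality, but include a proof.

## III. The Price of Limited Switching

For a relaxed minimizer define, on $S$,
$$w(t):=\tfrac12R(t)\,\Delta(t)^2\,\kappa_r(u^*(t)),\qquad \theta(t):=\min\{u^*(t),1-u^*(t)\}.$$

**Theorem 1:** Suppose that Assumptions 1 and 2 hold. Then the minima
$$\Gamma:=\min_{u^*}\int_S\frac{w}{\theta^{2r}}\,dt,\qquad \Lambda:=\min_{u^*}\int_Sw^{1/(2r+1)}\,dt$$
over all relaxed minimizers are attained, and
$$\lim_{\delta\downarrow0}\ \delta^{-2r}\big(J_{\rm dw}(\delta)-J^*\big)=\Gamma, \tag{7}$$
$$\lim_{N\to\infty}N^{2r}\big(J_{\rm num}(N)-J^*\big)=4^r\Lambda^{2r+1}, \tag{8}$$
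$$\lim_{\gamma\downarrow0}\ (\gamma/r)^{-2r/(2r+1)}\big(J_{\rm pen}(\gamma)-J^*\big)=(2r+1)\Lambda. \tag{9}$$

The limits are positive exactly when every relaxed minimizer has a sliding interval. The proof uses three propositions, all under Assumptions 1 and 2. The first describes the relaxed minimizers.

**Proposition 1:** The set $Z$ is a finite union of closed intervals, one of which may be $\{T\}$. The zeros of $\varphi$ outside $Z$ are isolated. If $Z\neq\emptyset$, there is $c_*>0$ such that any two distinct zeros $\tau,\tau'\notin Z$ of $\varphi$ satisfy
$$|\tau-\tau'|\ \ge\ c_*\operatorname{dist}(\tau,Z). \tag{10}$$

*Proof:* Suppose that $\varphi(t_0)=0$ and $t_0\notin Z$. Let $\xi_k(t_0)$ be the first nonzero entry of $\xi(t_0)$. Integrating (4) $k$ times and using Gronwall's inequality gives $\varphi(t)=(\xi_k(t_0)+o(1))(t-t_0)^k/k!$. So the zero is isolated.

We have $(-1)^{r+1}\xi_0\xi_{2r}=-\varphi A(t,u^*)$. By Assumption 2(i) and the maximum principle, Lemma 1 therefore applies on each of the finitely many components of $\{t:\operatorname{dist}(t,Z)\le\varepsilon_0\}$, for small $\varepsilon_0$. Part (b) and Assumption 2(ii) give the first assertion. Parts (a) and (c) give, near $Z$,
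$$c\operatorname{dist}(t,Z)\le\rho(t)\le C\operatorname{dist}(t,Z). \tag{11}$$

Suppose that (10) fails. Then there are zeros $\tau_j\ne\tau_j'$ with $|\tau_j-\tau_j'|=o(\operatorname{dist}(\tau_j,Z))$. A subsequence converges monotonically to an endpoint $t_1$ of a component of $Z$. The hypotheses of Lemma 1 are invariant under $\xi_k(t)\mapsto(-1)^k\xi_k(-t)$, so we may assume $\tau_j\uparrow t_1$.

We bring (4) to the form required by Lemma 2, using a version of Pólya's factorization [11]. Let $U$ be the matrix with ones on the superdiagonal and zeros elsewhere. Let $F(t)$ have first column $(c_k(t))$ and all other columns zero. If $M$ is lower triangular with unit diagonal, then $UM-M(U+F)$ is lower triangular. Denote its diagonal part by $-D$. The equation
$$\dot M=UM-M(U+F)+DM,\qquad M(t_1)=\mathrm{Id},$$
has a strictly lower triangular right side. It thus has, near $t_1$, a solution that is lower triangular with unit diagonal. The vector $\eta:=M\xi$ satisfies $\eta_0=\varphi$ and
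$$\dot\eta_k=D_{kk}\eta_k+\eta_{k+1},\qquad \eta_{2r}:=\xi_{2r}.$$
By Lemma 2, on a left neighborhood of $t_1$ the integer $V(\eta(t))$ is defined except at isolated points and is nonincreasing. Hence it is constant on a smaller left neighborhood.

Put $\lambda_j:=t_1-\tau_j$ and $\xi^j_k(s):=\lambda_j^{k-2r}\xi_k(t_1+\lambda_js)$ for $s\in[-2,0]$. These functions solve (4) with $c_k$ replaced by $\lambda_j^{k+1}c_k$, and they are bounded by (11). Along a subsequence $\xi^j\to\Xi$ uniformly and $\xi^j_{2r}\rightharpoonup\Xi_{2r}$. The limit satisfies $\dot\Xi_k=\Xi_{k+1}$ and the sign condition of Lemma 2, and $\Xi(-1)\ne0$ by (11).

The function $\xi^j_0$ has two distinct zeros tending to $-1$, and its derivative is $\xi_1^j+o(1)$. Therefore $\Xi_0(-1)=\Xi_1(-1)=0$. Lemma 2 gives
$$V(\Xi(-1+\varepsilon))<V(\Xi(-1-\varepsilon))$$
for small $\varepsilon$, with all entries nonzero at both points. Now $\eta_k-\xi_k$ is a bounded combination of $\xi_0,\dots,\xi_{k-1}$, so the same rescaling of $\eta$ also tends to $\Xi$. Thus $V(\eta(t))$ takes different values arbitrarily close to $t_1$, a contradiction. ∎

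By (10), the distances from successive switching times to a junction shrink by a factor of at most $1-c_*$. In particular, only $O(\log(1/\delta))$ switchings lie at distance at least $\delta$ from $Z$.

We next construct the schedules. Fix a relaxed minimizer and a continuous $P:S\to(0,\infty)$. The pulse period near $t$ will be $\delta P(t)$, and the intended ripple is
$$e_t(s):=\Delta(t)\,(\delta P(t))^r\,W_{u^*(t)}\big(s/(\delta P(t))\big).$$
Let $E_t$ be the jet of $e_t$ at $s=0$. On each sliding interval $[a,b]$, let $\bar y$ be a smooth extension of $y^*|_{[a,b]}$, and let $E$ be the jet of $y-\bar y$. Fix $K\ge\max\{3,3/c_*\}$, and then a sufficiently large $K'\ge2K$. If $Z$ is empty, $u^*$ is already a schedule and is left unchanged.

*Modulation procedure.*

*Step 1:* Enlarge each sliding interval $[a,b]$ to $[a',b']$. Take $a'=0$ if $a=0$, and $b'=T$ if $b=T$. Otherwise move the endpoint outward by an amount in $[K\delta,2K\delta]$, to a point at distance at least $\delta$ from all zeros of $\varphi$. This is possible by (10). If $T$ is isolated in $Z$, enlarge $\{T\}$ in the same way and hold one mode there. Outside the enlarged intervals use $u^*$. Apply Steps 2–4 to the sliding intervals from left to right.

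*Step 2:* Put $t:=a'+K'\delta$. Use Lemma 4 on $[a',t]$ to obtain $E(t)=E_t$.

*Step 3:* Put $t^+:=t+r\delta P(t)$. If $t^+>b'-K'\delta$, go to Step 4. Otherwise place $r$ equal periods on the block $[t,t^+]$, each consisting of mode 1 for the fraction $u^*(t)$, followed by mode 0. Shift the first $r$ interior switching times by a smallest vector that gives $E(t^+)=E_{t^+}$. Set $t:=t^+$ and repeat.

*Step 4:* Use Lemma 4 on $[t,b']$ to obtain $Y(b')=Y^*(b')$. □

**Proposition 2:** For small $\delta$ the procedure is well defined, and its output $v_\delta$ satisfies
$$\delta^{-2r}\big(J(v_\delta)-J^*\big)\to\int_SwP^{2r}dt,\qquad \delta N(v_\delta)\to\int_S\frac2P\,dt. \tag{12}$$
If $P\theta>1$ on $S$, then all dwell times of $v_\delta$ are at least $\delta$ for small $\delta$.

*Proof:* Write $d:=x-x^*$, $d_y:=y-y^*$ and $d_z:=z-z^*$. We show by induction over the enlarged intervals that $d=o(\delta^r)$ outside them. Before the first one, $d=0$.

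Suppose that $d(a')=o(\delta^r)$. The jets of $y^*$ and $\bar y$ agree at $a$ and at $b$, and their $r$th derivatives are bounded. So all initial and target jets in Steps 2 and 4 have size $\|\cdot\|_*\le C\delta$, with $C$ independent of $K'$. Lemma 4 applies once $K'$ is large, and its dwell times are then at least $\delta$.

As long as $\|E\|_*=O(\delta)$, Gronwall's inequality gives $d_z=O(\delta^r)$, and so $d=O(\delta)$. On a block, divide time by $\delta P(t)$ and $y-\bar y$ by $(\delta P(t))^r$. The $r$th derivative of the rescaled function is $\omega_s+O(\delta)$, where $\omega=\Delta(t)W^{(r)}_{u^*(t)}$ has $2r-1\ge r$ interior switchings. The unperturbed ripple returns to its initial jet, and after rescaling $E_{t^+}-E_t=o(1)$. The terminal condition is therefore the equation of Lemma 3 with $\zeta=o(1)$, uniformly over the blocks. It has a solution $s=o(1)$, and so
$$d_y(t+\cdot)=e_t+o(\delta^r)\quad\text{on each block.} \tag{13}$$
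The bound $\|E\|_*=O(\delta)$ persists with a uniform constant, because the jet is reset exactly at the end of every block.

By (13), $\delta^{-r}d_y$ is bounded and tends weakly to zero on $[a',b']$. Since $\dot d_z=h_zd_z+h_yd_y+O(\delta^{2r})$, we get $d_z=o(\delta^r)$ uniformly there. Step 4 then gives $d(b')=o(\delta^r)$, and Gronwall's inequality completes the induction. Near an isolated point $T$ of $Z$, direct integration gives $d_y=O(\delta^r)$ and $d_z=o(\delta^r)$.

Let $H(y,z):=L(y,z)+q(t)^Th(y,z)$. The inner product of the costate with $d$ vanishes at $0$ and at $T$. Integrating its derivative gives
$$\begin{aligned}J(v_\delta)-J^*={}&\int_0^T\big[H(y,z)-H(y^*,z^*)-H_yd_y-H_zd_z\big]dt\\&+\int_0^T\varphi\,\big[g(x,v_\delta)-g(x^*,u^*)-g_xd\big]dt,\end{aligned}$$
with derivatives taken along the optimal trajectory.

The second integrand vanishes on $Z$. On the rest of the enlarged intervals, a set of measure $O(\delta)$, it is $O(\delta^{2r})$ by (11). Elsewhere $v_\delta=u^*$, and it is $O(|d|^2)=o(\delta^{2r})$. The first integrand is $\frac12Rd_y^2+o(\delta^{2r})$. Now (13) and (5) give the first limit in (12).

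Each block contributes $2r$ switchings, and there are $O(\log(1/\delta))$ others. This gives the second limit. Finally, dwell times in the blocks are at least $\delta(P\theta-o(1))$. Those inherited from $u^*$ are at least $\delta$, by (10) and Step 1. ∎

The lower bound applies to arbitrary schedules.

**Proposition 3:** Let schedules $v_j$ converge weak\* to a relaxed minimizer $u^*$, let $\delta_j\downarrow0$, and let $P:S\to(0,\infty)$ be continuous. Then
$$\liminf_{j\to\infty}\Big[\frac{J(v_j)-J^*}{\delta_j^{2r}}+r\delta_j\sum_{\tau}w(\tau)P(\tau)^{2r+1}\Big]\ \ge\ (2r+1)\int_SwP^{2r}dt, \tag{14}$$
where $\tau$ runs over the switching times of $v_j$ in $S$.

*Proof:* We may assume $S\ne\emptyset$. Fix $\varepsilon\in(0,\frac12)$, and take $\varepsilon_1$ from Lemma 5 for the levels $(\alpha(t),\beta(t))$, $t\in S$. Choose $\mu>0$ so large that $\Delta R/(R+\mu)\le\varepsilon_1/3$ on $S$.

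*The proximal step.* Let $\hat y_j$ be the output of $v_j$. Let $u_j$, with output $y^j$, minimize
$$J(u)+\frac\mu2\int_0^T(y-\hat y_j)^2dt$$
over all relaxed controls. Comparison with $v_j$ shows that $J(u_j)\le J(v_j)$. It also shows that the penalty tends to zero, because $J(v_j)\to J^*$. Every weak\* limit of $u_j$ thus has output $y^*$, and $\Delta>0$ gives $u_j\rightharpoonup u^*$.

The costate of the penalized problem solves (3) with $G_0+\mu(y^j-\hat y_j)$ in place of $G_0$. It converges uniformly to the costate of $u^*$. Define $\xi^j$ as in Section II, with $G_k+\mu(y^j-\hat y_j)^{(k)}$ in place of $G_k$ for $k<r$. Then $\xi^j$ solves a system (4) with uniformly bounded coefficients, and $\xi^j\to0$ uniformly on $S$. The role of $A$ is played by
$$A_j(t,v)=\Delta(t)\big[R(t)(v-u^*(t))+\mu(v-v_j(t))\big]+o(1),\qquad t\in S.$$
So $A_j(t,0)\le-c$ and $A_j(t,1)\ge c$ for large $j$, and Lemma 1 applies on every sliding interval. By parts (c) and (b), $\xi^j$ vanishes on any given compact subset of the interior of $S$ once $j$ is large. There $A_j(t,u_j)=0$ a.e., that is,
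$$u_j=\frac{Ru^*+\mu v_j}{R+\mu}+o(1)\quad\text{uniformly.} \tag{15}$$
In particular, $u_j$ stays away from $0$ and $1$ on that set.

*The gradient step.* Let $I=[a,b]$ be a short interval in the interior of $S$. Let $\chi:I\to[0,1]$ be smooth, vanish near $a$ and $b$, and equal 1 on an interval $I'$ of length $(1-\varepsilon)|I|$. In this step we use only that $u_j\rightharpoonup u^*$ and that (15) holds on $I$.

Let $(Y^j,z^j)$ be the state of $u_j$. Let $\Psi_j(\zeta)$ be the cost incurred by $u_j$ on $[b,T]$ from the state $(Y^j(b),\zeta)$. For a bounded function $y$ on $I$ put
$$\mathcal J_j[y]:=\int_IL(y,z)\,dt+\Psi_j(z(b)),\qquad\dot z=h(y,z),\quad z(a)=z^j(a).$$
Up to an additive constant, this is the cost of any relaxed control that agrees with $u_j$ off $I$, has output $y$ on $I$, and gives $Y(b)=Y^j(b)$.

The $L^2$ gradient of $\mathcal J_j$ at $y^j$ is $G_0(y^j,z^j,q^j)$, where $\dot q^j=-L_z-h_z^Tq^j$ and $q^j(b)=\nabla\Psi_j(z^j(b))$. This terminal value is the $q$-part of the costate (3) of $u_j$ at $b$, so it tends to $q(b)$. Since $\varphi=0$ on $I$, we get $q^j\to q$ uniformly on $I$.

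The time derivatives of the gradient of orders $k<r$ are therefore $G_k=o(1)$, and the $r$th is $R\Delta(u_j-u^*)+o(1)$. Let $e_j$ be the gradient divided by the smooth function $R(t)$. Its jet tends uniformly to zero, and
$$e_j^{(r)}=\Delta(u_j-u^*)+o(1)=\frac{\mu}{R+\mu}\,\Delta\,(v_j-u^*)+o(1). \tag{16}$$

Consequently the output $y^j-\chi e_j$ is produced on $I$ by a control
$$u_j'=(1-\chi)u_j+\chi u^*+o(1).$$
By (15), this control takes values in $(0,1)$ for large $j$. Extend it by $u_j$ off $I$. Then $u_j'\rightharpoonup u^*$, and $Y(b)$ is unchanged.

The first variation of $z$ in the direction $\chi e_j$ is at most $C|I|^{1/2}\|\chi e_j\|_{L^2}$, and the Hessians of $\Psi_j$ are uniformly bounded. So, along the segment from $y^j$ to $y^j-\chi e_j$, the second derivative of $\mathcal J_j$ equals
$$\int_IR\chi^2e_j^2\,dt+\big(O(|I|)+o(1)\big)\|\chi e_j\|_{L^2}^2 .$$
For $|I|$ small and $j$ large, Taylor's formula gives
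$$J(u_j)-J(u_j')\ \ge\ \int_IR\chi e_j^2-\frac{1+\varepsilon}2\int_IR\chi^2e_j^2\ \ge\ \frac{1-\varepsilon}2\int_{I'}Re_j^2 . \tag{17}$$

Take $I$ so short that $\alpha,\beta$ vary on it by at most $\varepsilon_1/3$, and $R,w,P$ by a factor of at most $1+\varepsilon$. By (16), for large $j$ the function $e_j^{(r)}$ is within $\varepsilon_1$ of an $(\alpha(a),\beta(a))$-signal with the switching times of $v_j$. Apply Lemma 5 on $I'$ with $\lambda=\delta_jP(a)$, and note that $\frac12R(a)k=w(a)$. With (17), this yields
$$\frac{J(u_j)-J(u_j')}{\delta_j^{2r}}+r\delta_j\sum_{\tau\in I}w(\tau)P(\tau)^{2r+1}\ \ge\ (1-C\varepsilon)(2r+1)\int_IwP^{2r}dt, \tag{18}$$
where $C$ depends only on $r$.

*Summation.* Choose finitely many disjoint intervals $I$ of this kind that cover $S$ up to measure $\varepsilon$, and perform the gradient step on them in turn. Each step preserves weak\* convergence to $u^*$, and preserves (15) on the remaining intervals. The last control has cost at least $J^*$, so the decreases add up to at most $J(v_j)-J^*$. Sum (18) and let $\varepsilon\to0$. ∎

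*Proof of Theorem 1:* For a relaxed minimizer, let $\Gamma(u^*)$ and $\Lambda(u^*)$ denote the two integrals in the statement. In each case we prove the upper bound for every $u^*$. We prove the lower bound along any weak\* convergent sequence of schedules that are optimal up to a negligible error, with $u^*$ its limit. That limit is a relaxed minimizer because the costs tend to $J^*$. By compactness, the two bounds give both the limit and the attainment of the minimum.

For (7), Proposition 2 with $P=(1+\varepsilon)/\theta$ gives the upper bound $(1+\varepsilon)^{2r}\Gamma(u^*)$. Conversely, let $v_j$ have dwell times at least $\delta_j$. Its number $N_I$ of switchings in an interval $I$ satisfies
$$\delta_j(N_I-2)\le2\min\Big\{\int_Iv_j,\ \int_I(1-v_j)\Big\}.$$
Take $P=1/\theta$ and partition $S$ finely. The second term in (14) then has upper limit at most $r\int_S2\theta\,wP^{2r+1}=2r\Gamma(u^*)$. So the first term has lower limit at least $\Gamma(u^*)$.

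For (8), take $\delta=1/N$ and $P=\nu\,w^{-1/(2r+1)}$ with a constant $\nu$. If $\nu>2\Lambda(u^*)$, Proposition 2 gives fewer than $N$ switchings for large $N$, and the upper bound $\nu^{2r}\Lambda(u^*)$. For any $\nu>0$, (14) gives the lower bound $(2r+1)\nu^{2r}\Lambda(u^*)-r\nu^{2r+1}$. Let $\nu\downarrow2\Lambda(u^*)$ in both.

For (9), take $\delta=\gamma^{1/(2r+1)}$ and $P=(rw)^{-1/(2r+1)}$. The bracket in (14) is then at most $\delta^{-2r}(J(v)+\gamma N(v)-J^*)$. The right side of (14) and the sum of the two limits in (12) both equal $(2r+1)r^{-2r/(2r+1)}\Lambda(u^*)$. ∎

**Remark 1:** The choice $P=1/\theta$ has a simple meaning: the rarer mode is applied in evenly spaced pulses of the shortest admissible length. The value (7) is attained by starting from a minimizer of $\Gamma(u^*)$ and letting $P\downarrow1/\theta$ slowly enough as $\delta\downarrow0$. The procedure solves $O(1/\delta)$ systems of $r$ equations. It is conceptual in that it takes an exact relaxed minimizer as input.

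**Remark 2:** Theorem 1 gives no explicit bound on the remainder. It does not cover terminal constraints, more than two modes, or duty ratios that reach $0$ or $1$ on $Z$.

## IV. Examples

For tracking problems, Assumption 2 can be checked without solving the problem.

**Corollary 1:** Let Assumption 1 hold with $z=t$. Let $L=\frac R2(y-y_d(t))^2$ near the reachable set, where $R>0$ and $y_d$ is smooth with jet $Y_d$. Suppose that
$$g(Y_d(t),t,0)<y_d^{(r)}(t)<g(Y_d(t),t,1),\qquad t\in[0,T]. \tag{19}$$
Then Assumption 2 holds for every initial state. The integrals $\Gamma$ and $\Lambda$ are taken along $Y_d$ over $[t_1,T]$. Here $t_1$ is the largest, over relaxed minimizers, of the first time at which $Y=Y_d$, this time being $T$ if there is none.

*Proof:* Here $G_k=R(y-y_d)^{(k)}$ for $k<r$, and $A=R(g-y_d^{(r)})$. So $Y=Y_d$ on $Z$, and (19) gives Assumption 2(i). Once $Y=Y_d$, (19) provides a relaxed continuation of zero cost, so a minimizer has $y=y_d$ from then on. On that interval $p$ solves a homogeneous linear equation with $p(T)=0$, and hence vanishes. Thus $Z$ is empty or an interval ending at $T$, which gives (ii). ∎

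If the initial state tends to $Y_d(0)$, then the optimal cost tends to zero and $\xi\to0$ uniformly. Lemma 1(c) then gives $t_1\to0$. In particular, the limits (7)–(9) are positive for all initial states near the reference.

The double tank of [15] is
$$\dot x_1=1+v-\sqrt{x_1},\qquad\dot x_2=\sqrt{x_1}-\sqrt{x_2},\qquad J=2\int_0^T(x_2-3)^2dt,$$
with $x(0)=(2,2)$ and $T=20$. All trajectories stay in $[1,4]^2$. With $y=x_2$, the pair $(y,\dot y)$ is a smooth change of coordinates, and
$$\ddot y=\frac{1+v-\sqrt{x_1}}{2\sqrt{x_1}}-\frac{\dot y}{2\sqrt y}.$$
Thus $r=2$. At $x_1=x_2=3$ we have
$$R=4,\qquad\Delta^2=\tfrac1{12},\qquad u^*=\sqrt3-1,\qquad\theta=2-\sqrt3,$$
so (19) holds. By (5),
$$\frac w{\theta^4}=\frac16\cdot\frac{(1+\sqrt3)^2(6\sqrt3-9)}{720}=\frac{\sqrt3}{720}.$$
Corollary 1 therefore gives
$$J_{\rm dw}(\delta)=J^*+\frac{\sqrt3}{720}\,(T-t_1)\,\delta^4+o(\delta^4). \tag{20}$$

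We do not compute $t_1$; the simulations in [15] indicate sliding on a large part of the horizon. Whatever its value, at $\delta=0.25$ the $\delta^4$ term in (20) is below $2\cdot10^{-4}$. The costs reported in [15] are $4.83$ for the dwell-time heuristic and $4.74$ for the relaxed problem. Since (20) is asymptotic, it suggests but does not prove that almost none of this difference is caused by the constraint itself.

Finally, standard rounding can miss the optimal order. Let $\ddot y=v-\frac12$, $y(0)=\dot y(0)=0$ and $L=y^2$, so that $u^*\equiv\frac12$ and $J^*=0$. Sum-up rounding [12] on a grid of size $\delta$ alternates the modes. It gives $y=\pm\delta t/4+O(\delta^2)$ and a cost asymptotic to $T^3\delta^2/48$. By (7), the best cost with dwell time $\delta$ is asymptotic to $T\delta^4/480$.

## V. Appendix

*Proof of Lemma 1.* Take $\varepsilon\le1$. Where $\rho>0$, it is locally Lipschitz, and a.e. its derivative is that of a term attaining the maximum. Hence
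$$|\dot\rho|\le\rho^{k+1-2r}\big(|\xi_{k+1}|+C_0|\xi_0|\big)\le1+2C_0=:C_1,$$
which proves (a).

Define
$$Q:=(-1)^{r+1}\sum_{k=0}^{r-1}(-1)^k\xi_k\xi_{2r-1-k},$$
so that $|Q|\le r\rho^{2r+1}$. By (4) its derivative telescopes, and for small $\varepsilon$,
$$\dot Q=(-1)^{r+1}\xi_0\xi_{2r}+\xi_r^2+O(|\xi||\xi_0|)\ \ge\ |\xi_0|/(2C_0). \tag{21}$$
Between two zeros of $\xi$ we thus have $\xi_0\equiv0$, and then $\xi\equiv0$ by (4). This proves (b).

Let $\lambda:=1/(2C_1)$ and $t^+:=t+\lambda\rho(t)$. We claim that $\int_t^{t^+}|\xi_0|\ge c\rho(t)^{2r+1}$ whenever $t,t^+\in I$. Rescaling as in Proposition 1 reduces this to $\rho(t)=1$, with the same bounds on $c_k$ and $\xi_{2r}$. If the claim failed, the Arzelà–Ascoli theorem would give a limit $\Xi$ on $[0,\lambda]$ with $\Xi(0)\ne0$, $\Xi_0\equiv0$ and $\dot\Xi_k=\Xi_{k+1}$. This is impossible.

Put $\Theta:=\operatorname{sign}(Q)|Q|^{1/(2r+1)}$. It is nondecreasing, and $|\Theta|\le C\rho$. The claim, (21) and $|Q(t)|\le r\rho(t)^{2r+1}$ give
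$$\Theta(t^+)-\Theta(t)\ge c\,(t^+-t).$$

To prove (c) we may assume, by continuity, that $\rho>0$ on $[t,t']$. Iterating the map $t\mapsto t^+$, we reach in finitely many steps a point $t''\le t'$ with $t'-t''<\lambda\rho(t'')$. Then
$$t''-t\le C\big(\Theta(t')-\Theta(t)\big)\le C\big(\rho(t)+\rho(t')\big).$$
By (a), $\rho(t'')\le2\rho(t')$, and (c) follows. ∎

*Proof of Lemma 2.* If $\eta_k(t_0)=0$, then
$$\eta_k(t)=\int_{t_0}^t\exp\Big(\int_s^td_k\Big)\eta_{k+1}(s)\,ds.$$
So, if $\eta_{k+1}$ has a fixed sign on each side of $t_0$, then $\eta_k$ has the same sign just after $t_0$ and the opposite sign just before. Start from an entry that is nonzero at $t_0$ and go cyclically downward, using the sign of $\eta_0$ to determine that of $\eta_{2r}$. This shows that every entry has a fixed sign on each side of $t_0$.

It also shows that each vanishing entry forms a sign change with its successor before $t_0$, and none after. A maximal cyclic run of $n$ vanishing entries thus loses $n$ sign changes. The pair formed by its first entry and the preceding one gains at most one, and all other pairs are unchanged. Hence $V$ falls by at least $n-1$ for each run. ∎

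*Proof of Lemma 3.* Up to nonzero factors in its rows and columns, the Jacobian of $s\mapsto m(\omega_s)$ at $0$ is the Vandermonde matrix of $r$ distinct switching times. Thus $s\mapsto m(\omega_s)-m(\omega)$ has a continuous local inverse $\Phi$, with uniform bounds on compact families. For small $\varepsilon_1$, the map $\Phi\circ\zeta$ sends the ball $|s|\le\varepsilon$ into itself. Brouwer's theorem gives a fixed point. ∎

*Proof of Lemma 4.* Let $(\alpha,\beta)$ be the levels at $t_0$. Maximize $\int_0^1t^r\omega\,dt$ over measurable $\omega:[0,1]\to[-\alpha,\beta]$ with $m(\omega)=0$. The constraint says that $\omega$ is orthogonal to the polynomials of degree less than $r$. Since $0$ is interior to the range of $m$, Lagrange multipliers exist. A maximizer therefore equals $\beta$ or $-\alpha$ according to the sign of a monic polynomial of degree $r$. Orthogonality forces at least $r$ sign changes. We obtain an $(\alpha,\beta)$-signal $\omega$ with exactly $r$ switchings and $m(\omega)=0$.

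Rescale $[t,t+\ell]$ to $[0,1]$, divide $y-\bar y$ by $\ell^r$, and use the switching pattern of $\omega_s$. The rescaled $r$th derivative is $\omega_s+O(c)$, and the rescaled initial and target jets are $O(c)$. For small $c$, Lemma 3 solves the terminal condition with $|s|$ less than a third of the shortest dwell time of $\omega$. The stated bounds follow.

For $e^{(r)}=\omega$ no restriction on $\ell$ is needed. Nearby levels act as small perturbations, so compactness gives the uniformity. ∎

*Proof of Lemma 5.* **Counting zeros.** For a periodic piecewise polynomial $f$, let $\operatorname{sc}(f)$ be its number of sign changes per period. If $f$ is continuous and nonconstant, let $n(f)$ be the number of components of its zero set on the circle. Then
$$\operatorname{sc}(f)\le n(f)\le\operatorname{sc}(f'),$$
since $f'$ takes both signs between consecutive components. If $f\in C^1$ has a multiple zero, then $n(f)<n(f')$. Indeed, $\{f'=0\}$ has a component inside each component of $\{f\ne0\}$, and one more at the multiple zero. Hence, for nonconstant $f\in C^{2r-1}$,
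$$n(f)\le\operatorname{sc}(f^{(2r)}),\quad\text{strictly if $f$ has a multiple zero.} \tag{22}$$

**The periodic case.** Let $e$ be 1-periodic, and let $\omega=e^{(r)}$ be an $(\alpha,\beta)$-signal with at most $N$ switchings per period. We show that
$$\int_0^1e^2\ge k\,(2/N)^{2r}. \tag{23}$$
We may assume that $e$ has mean zero and, by compactness, that it minimizes the integral. Let $2j$ be its number of switchings, so that $2\le2j\le N$.

Let $\psi$ be periodic with $(-1)^r\psi^{(r)}=e$. A mean-zero change $\tilde\omega$ of $\omega$ changes the integral by $2\int\psi\tilde\omega+O(\|\tilde\omega\|_{L^1}^2)$. Shifting two switching times at once shows that $\psi$ has the same value at all of them. Normalize this value to $0$. By (22), the switching times are the only zeros of $\psi$, and they are simple. Since $\int\psi\omega=\int e^2>0$, the functions $\psi$ and $\omega$ have the same sign.

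Let $s_0$ be the least distance between consecutive upward jumps of $\omega$. Suppose that no $s\in(0,s_0]$ is a period of $\psi$. Then $f_s:=\psi(\cdot+s)-\psi$ is nonconstant for these $s$. The function
$$(-1)^rf_s^{(2r)}=\omega(\cdot+s)-\omega$$
has the sign of $f_s$ a.e. where it is nonzero. So $\operatorname{sc}(f_s^{(2r)})\le\operatorname{sc}(f_s)$, and equality holds in (22). All zeros of $f_s$ are therefore simple. By continuity in $C^1$, their number, which equals $\operatorname{sc}(f_s^{(2r)})$, is constant on $(0,s_0]$.

For small $s$, the function $\omega(\cdot+s)-\omega$ consists of $2j$ pulses of alternating sign, so this constant is $2j$. At $s=s_0$ two jumps cancel, and the total variation is at most $(4j-2)(\alpha+\beta)$. Each sign change uses variation $2(\alpha+\beta)$, so there are at most $2j-1$ of them. This is a contradiction.

Thus $\psi$ has a period in $(0,s_0]$, and the definition of $s_0$ forces this period to be $s_0=1/j$. So $e$ is a translate of $(\alpha+\beta)j^{-r}W_{\alpha/(\alpha+\beta)}(j\,\cdot)$, and $\int_0^1e^2=kj^{-2r}$. This proves (23).

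For period $\ell$, scaling and the inequality $X^{2r}+2r/X\ge2r+1$, with $X=2\ell/N$, give
$$\int_0^\ell e^2+rkN\ge(2r+1)k\ell. \tag{24}$$

**The general case.** By scaling we may take $\lambda=1$. It suffices to prove (6) with a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

First let $e^{(r)}$ be exactly a signal on $[0,\ell]$. We may assume $\int e^2\le(2r+1)k\ell$. If $\|E(t)\|_*\ge\sigma$, then $\int_t^{t+\sigma}e^2\ge c\sigma^{2r+1}$. Indeed, scaling reduces this to $\sigma=1$, and functions with bounded $r$th derivatives that tend to zero in $L^2(0,1)$ do so in $C^{r-1}$.

Choose $\sigma$ large, depending on $\varepsilon$ but not on $\ell$. If $\|E\|_*\ge\sigma$ throughout an interval of length $\varepsilon\ell\ge\sigma$, that interval would contribute at least $c\sigma^{2r}\varepsilon\ell/2>(2r+1)k\ell$ to the integral. So there are $t'\le\varepsilon\ell$ and $t''\ge(1-\varepsilon)\ell$ at which $\|E\|_*<\sigma$.

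By Lemma 4, $e|_{[t',t'']}$ can be continued to a periodic function by steering $E(t'')$ to $E(t')$. This adds at most $r+2$ switchings, and adds to the integral an amount bounded independently of $\ell$. Then (24) gives
$$\int_0^\ell e^2+rkN\ge(1-3\varepsilon)(2r+1)k\ell$$
for all $\ell\ge\ell_1$, with $\ell_1$ uniform in $(\alpha,\beta)$.

Now let $e^{(r)}$ be within $\varepsilon_1$ of a signal $\omega$. Cut the interval into pieces of length $\ell_1$ and discard the remainder, which is at most a fraction $\varepsilon$ when $\ell\ge\ell_0:=\ell_1/\varepsilon$. On each piece, $e$ is within $\varepsilon_1\ell_1^r$ of a function $\tilde e$ with $\tilde e^{(r)}=\omega$. Moreover,
$$e^2\ge(1-\varepsilon)\tilde e^2-\varepsilon^{-1}(e-\tilde e)^2.$$
Apply the exact case to each $\tilde e$, sum over the pieces, and take $\varepsilon_1$ small. ∎
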